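\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor,xspace,mdframed}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{mdresult}{Result}
\newenvironment{result}{\begin{mdframed}[backgroundcolor=lightgray!40,hidealllines=true]\begin{mdresult}}{\end{mdresult}\end{mdframed}}

\newcommand{\congest}{\textnormal{\textsf{CONGEST}}\xspace}
\newcommand{\local}{\textnormal{\textsf{LOCAL}}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Top}{Top}

\begin{document}

\title{Logarithmic-Round \textsf{LOCAL} Algorithms and \textsf{CONGEST} Rounding\\ for Approximate Load Balancing}
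\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\pagenumbering{roman}

\begin{abstract}
An instance of load balancing is an $n$-vertex bipartite network of weighted clients and servers. Every client must choose a single adjacent server, and the cost of a solution is a norm of the vector of server loads.

\medskip

Assadi, Bernstein, and Langley [DISC 2020] gave randomized distributed algorithms that approximate all $\ell_p$-norms within a constant factor. They use $O(\log^5 n)$ \congest rounds for unit weights and $O(\log^3 n)$ \local rounds for general weights. Later work lowered the ratio to $2+\eps$ in $\poly(\eps^{-1}\log n)$ rounds.

\medskip

We prove the following bounds for $0<\eps\le1$. The ratios hold for all monotone symmetric norms at once.
\begin{itemize}
\item In the \local model, a deterministic algorithm finds a $(2+\eps)$-approximate assignment in $O(\eps^{-1}\log n)$ rounds.
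\item In the \congest model, when the weights and $1/\eps$ are polynomially bounded, a randomized algorithm rounds any fractional assignment in $O(\eps^{-2}\log n)$ rounds. Each load grows by at most a factor $1+\eps$ plus the weight of one client. This leads to a randomized $(2+\eps)$-approximation in $O(\eps^{-2}\log n\log d)$ rounds, where $d\ge2$ is a known bound on the client degrees.
\item For unit weights the ratio becomes exactly $2$, with $O(\log n)$ deterministic \local rounds or $O(\log n\log d)$ randomized \congest rounds.
\end{itemize}
Every constant ratio requires $\Omega(\log n)$ rounds, and every ratio below $2$ requires $\Omega(n)$ rounds. Hence, for fixed $\eps$, our \local approximation algorithms use an asymptotically optimal number of rounds, and so do the \congest ones when $d$ is constant.
\end{abstract}

\clearpage
\tableofcontents
\clearpage
\pagenumbering{arabic}

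\section{Introduction}

This paper is about the round complexity of \emph{load balancing}. We are given a bipartite graph $G=(C\cup S,E)$ on $n$ vertices, with \emph{clients} $C$ and \emph{servers} $S$. Each client has a weight and has to be placed, undivided, on one of its neighbors. The total weight placed on a server is its load. We want to keep the maximum load small or, more generally, some norm of the loads. In the distributed version, $G$ is also the communication network. Messages have $O(\log n)$ bits in the \congest model and any length in the \local model (see Section~\ref{sec:prelim}).

The problem is known in scheduling as restricted assignment. A centralized algorithm can approximate the maximum load within a factor of $2$~\cite{LST90,ST93}, and can even do so for all $\ell_p$-norms with a single assignment~\cite{AERW04}. For unit weights, Czygrinow et al.~\cite{CHSW12} gave a distributed $2$-approximation in $O(\Delta^5)$ rounds, where $\Delta$ is the maximum degree, and Halld\'orsson et al.~\cite{HKPR18} reached ratio $O(\log n/\log\log n)$ in polylogarithmic time. Assadi, Bernstein, and Langley~\cite{ABL20} were the first to combine a constant ratio with polylogarithmic time. Their algorithms are randomized and handle all $\ell_p$-norms simultaneously. They take $O(\log^5 n)$ \congest rounds for unit weights, with ratio $8$ for the maximum load, and $O(\log^3 n)$ \local rounds for general weights.

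The ratio has since been improved. Ahmadian et al.~\cite{ALPZ21} compute a $(1+\eps)$-approximate \emph{fractional} assignment in $O(\eps^{-3}\log n\log^2\Delta)$ rounds for symmetric convex objectives, and in $O(\eps^{-2}\log n\log\Delta)$ rounds for the maximum load alone. Bernstein, Gupta, and Wang~\cite{BGW26} point out that a \congest version of Li's implementation~\cite{Li23} of Shmoys--Tardos rounding turns this into an integral $(2+\eps)$-approximation in $\poly(\eps^{-1}\log n)$ rounds. They also obtain this guarantee for the maximum load on unrelated machines.

No algorithm with $o(n)$ rounds has ratio below $2$, so little is left to gain in the ratio. For the running time, the standard lower bound is only $\Omega(\log n)$. This suggests the question we study: \emph{Are $O(\log n)$ rounds enough to find an integral assignment with essentially the best possible ratio?}

\subparagraph{Our first contribution.}
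We show that they are enough in the \local model, even without randomness. Throughout the introduction, an $\alpha$-approximation is a single assignment that is within a factor $\alpha$ of optimal for every monotone symmetric norm, and $0<\eps\le 1$.

\begin{result}[Formalized in Theorems~\ref{thm:local} and~\ref{thm:unweighted}]\label{res:local}
In the \local model, weighted load balancing has a deterministic $(2+\eps)$-approximation in $O(\eps^{-1}\log n)$ rounds. Unweighted load balancing has a deterministic $2$-approximation in $O(\log n)$ rounds.
\end{result}

For unit weights, neither the ratio nor the order of the running time can be improved. The algorithm first solves the fractional problem exactly in every ball of logarithmic radius and averages the solutions. Averaging local optima is a known method for linear programs~\cite{KMW06,FKMS08}. We let the weight of a ball decay geometrically with its radius, which bounds the load of \emph{each} server in terms of its load in the fractional optimum. Rounding then reduces to matching all clients in a bipartite graph with vertex expansion. For this step we use the Hall-graph method of Brandt et al.~\cite{BMNSU25}.

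\subparagraph{Our second contribution.}
Both steps above collect entire neighborhoods, which is not possible with short messages. Our main technical result is a different rounding algorithm that does work with short messages.

\begin{result}[Formalized in Theorems~\ref{thm:rounding}, \ref{thm:congest}, and~\ref{thm:unweighted}]\label{res:congest}
Suppose that the weights and $1/\eps$ are at most $\poly(n)$, and let $d\ge2$ be a known bound on the client degrees. In the \congest model, the following can be done with high probability.
\begin{itemize}
\item Any fractional assignment can be rounded in $O(\eps^{-2}\log n)$ rounds, so that each load grows by at most a factor $1+\eps$ plus the weight of one client.
\item A $(2+\eps)$-approximation can be found in $O(\eps^{-2}\log n\log d)$ rounds. For unit weights, a $2$-approximation can be found in $O(\log n\log d)$ rounds.
\end{itemize}
\end{result}

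Taking $d=n$ replaces the $O(\log^5 n)$ rounds of~\cite{ABL20} by $O(\log^2n)$. The $\Omega(\log n)$ lower bound also applies to fractional solutions. Thus, for fixed $\eps$, our rounding adds only a constant factor to the worst-case running time of any fractional $O(1)$-approximation algorithm. We also give a deterministic $(2+\eps)$-approximation in $O(\eps^{-2}\log n\log^2(d/\eps))$ \congest rounds.

The rounding algorithm does not search for augmenting paths. It splits the servers into unit slots and runs an auction with descending prices, in which empty slots try to attract clients. Auctions are a classical tool for matching~\cite{Ber88}, and variants with few rounds are known for approximately maximum matchings~\cite{DNO14,ALT21}. We need to match \emph{every} client, with only $O(1)$ rounds per iteration. To achieve this we relax the usual equilibrium condition. A slot may leave individual neighbors with a large incentive to move, as long as their \emph{average} incentive under the fractional solution is small. One random offer per empty slot is then enough to shrink a global potential geometrically in expectation. The price rule resembles the thresholds used in prophet inequalities~\cite{SC84}.

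The fractional solution that we round comes from proportional allocation, as in~\cite{AZM18,ALPZ21}. We run it with gradually increasing accuracy.

\subparagraph{Larger approximation ratios.}
For $3\le\alpha\le n^{1/3}$, our \local algorithm finds an $\alpha$-approximation in $O(\log n/\log\alpha)$ rounds, and this is optimal too (Theorems~\ref{thm:local} and~\ref{thm:lower}). The lower bounds use standard indistinguishability arguments, which we include for completeness.

\subparagraph{Unrelated machines.}
If only the maximum load matters, the $(2+\eps)$-approximation of Result~\ref{res:local} extends to the setting of~\cite{BGW26}, where the weight of a client depends on its server (Appendix~\ref{app:unrelated}).

\medskip
We leave two questions open. One is whether the factor $\log d$ can be removed in the \congest model. The other is whether ratio exactly $2$ is attainable for general weights in polylogarithmic time. We do not claim that our dependence on $\eps$ is optimal.

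\section{Preliminaries}\label{sec:prelim}

\subparagraph{Notation.}
We write $N(v)$ for the neighborhood of a vertex, $N(X)$ for that of a set, $f(X)=\sum_{v\in X}f(v)$, and $a^+=\max\{a,0\}$. A maximum over the empty set is $0$. Every client is assumed to have a neighbor. Isolated servers always have load zero, and our algorithms ignore them.

\subparagraph{Load balancing.}
Each client $c$ has a positive integer weight $w(c)$. The instance is \emph{unweighted} if all weights are $1$. An \emph{assignment} $A$ picks a server $A(c)\in N(c)$ for each client, and its loads are $L_A(s)=w(A^{-1}(s))$. We call $A$ an \emph{all-norm $\alpha$-approximation} if $\norm{L_A}\le\alpha\norm{L_B}$ for every assignment $B$ and every monotone symmetric norm. These norms include $\ell_p$ for $1\le p\le\infty$. Let $\Top_k(v)$ be the sum of the $k$ largest entries of a nonnegative vector $v$. By the standard majorization theorem (see, e.g.,~\cite{CS19}), it suffices to prove $\Top_k(L_A)\le\alpha\Top_k(L_B)$ for all $B$ and all $1\le k\le|S|$.

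A \emph{fractional assignment} is a function $x:E\to[0,1]$ with $\sum_{s\in N(c)}x(cs)=1$ for each client $c$. Its loads are $L_x(s)=\sum_{c\in N(s)}w(c)x(cs)$. It is \emph{balanced} if $x(cs)>0$ implies $L_x(s)\le L_x(s')$ for all $s'\in N(c)$. A balanced fractional assignment exists, since any minimizer of $\sum_sL_x(s)^2$ is one. Fix a balanced $x^*$ and define the \emph{levels}
\[
\ell(s)=L_{x^*}(s)\quad(s\in S),\qquad \ell(c)=\min_{s\in N(c)}\ell(s)\quad(c\in C).
\]
Thus $x^*$ places each client only on servers of its own level. The following properties are classical (see, e.g.,~\cite{Haj90}).

\begin{lemma}\label{lem:levels}
\textnormal{(a)} For every assignment $B$ and every $k$, $\Top_k(\ell)\le\Top_k(L_B)$, where $\ell$ denotes the vector of server levels.

\textnormal{(b)} If $y$ is a balanced fractional assignment of the instance formed by a subset of the clients and all their edges, then $L_y(s)\le\ell(s)$ for every server $s$.
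\end{lemma}

\begin{proof}
(a) Let $\tau\ge0$ and $P=\{s:\ell(s)>\tau\}$. A client that $x^*$ places on $P$ has all its neighbors in $P$, so $L_B(P)\ge\ell(P)$. Hence $\sum_s(L_B(s)-\tau)^+\ge\sum_s(\ell(s)-\tau)^+$. Now use the identity $\Top_k(v)=\min_{\tau\ge0}\big(k\tau+\sum_s(v(s)-\tau)^+\big)$.

(b) Otherwise, $P=\{s:L_y(s)>\tau\ge\ell(s)\}$ is nonempty for some $\tau$. Let $X$ be the set of clients that $y$ places at least partly on $P$. Since $y$ is balanced, $L_y>\tau$ on all of $N(X)$. Every client of $X$ has level at most $\tau$, so $x^*$ places it entirely on $P$. This gives the contradiction $\tau|P|<L_y(P)\le w(X)\le\ell(P)\le\tau|P|$.
\end{proof}

Our algorithms achieve the following guarantee at every server.

\begin{definition}
An assignment $A$ is \emph{$\beta$-good} if $L_A(s)\le\beta\,\ell(s)+\max_{c\in A^{-1}(s)}w(c)$ for all $s\in S$.
\end{definition}

\begin{lemma}[cf.~\cite{AERW04}]\label{lem:good}
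A $\beta$-good assignment is an all-norm $(\beta+1)$-approximation.
\end{lemma}

\begin{proof}
Let $B$ be any assignment, and sum the defining inequality over $k$ servers. The first terms contribute at most $\beta\Top_k(L_B)$ by Lemma~\ref{lem:levels}(a). The second terms are the weights of at most $k$ distinct clients. As $B$ puts these clients on at most $k$ servers, they contribute at most $\Top_k(L_B)$.
\end{proof}

\subparagraph{Slots.}
Let $H=(C\cup U,F)$ be a bipartite graph between the clients and a set $U$ of \emph{slots}. A \emph{fractional matching of congestion $\theta$} is a function $z:F\to(0,1]$ with
\[
\sum_{u}z(cu)=1\quad(c\in C),\qquad \sum_{c}z(cu)\le\theta\quad(u\in U).
\]
A matching in $H$ is \emph{client-perfect} if it covers $C$.

We use the construction of Shmoys and Tardos~\cite{ST93} with slots of size less than one (see also~\cite{Li23,BGW26}). Let $x$ be a fractional assignment and $0<\theta<1$. Each server $s$ orders its neighbors by nonincreasing weight and gives them consecutive intervals of lengths $x(cs)$, starting from $0$. Its $i$-th slot is the interval $[(i-1)\theta,i\theta)$. If the interval of $c$ overlaps a slot $u$ in positive length, we add an edge $cu$ and let $z(cu)$ be that length. Slots without edges are discarded. The result is the \emph{slot graph} $H(x,\theta)$, and $z$ has congestion $\theta$.

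\begin{lemma}[\cite{ST93}]\label{lem:slots}
Given a client-perfect matching of $H(x,\theta)$, let $A$ send each client to the owner of its slot. Then $x(cA(c))>0$ for every client $c$, and for every server $s$,
\[
L_A(s)\le L_x(s)/\theta+\max_{c\in A^{-1}(s)}w(c).
\]
\end{lemma}

\begin{proof}
The first assertion holds by construction. Let $u_1,u_2,\dots$ be the slots of $s$. The maximum accounts for the client in $u_1$, if there is one. For $i\ge2$, the slot $u_{i-1}$ has total $z$-value exactly $\theta$, and each of its neighbors is at least as heavy as each neighbor of $u_i$. A client in $u_i$ therefore weighs at most $\theta^{-1}\sum_cw(c)z(cu_{i-1})$. These bounds sum to at most $L_x(s)/\theta$.
\end{proof}

\subparagraph{The \local and \congest models.}
The vertices of $G$ are processors with distinct $O(\log n)$-bit identifiers. At the start, each knows its side, its neighbors, its weight if it is a client, $n$, and the accuracy parameter. In each synchronous round it may compute arbitrarily and send one message to each neighbor. At the end, each client outputs its server.

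Messages are unrestricted in the \local model and have $O(\log n)$ bits in the \congest model. For \congest algorithms we assume that the weights and $1/\eps$ are at most $\poly(n)$, and that all vertices know an integer $d$ with $2\le d\le n$ that bounds the client degrees. Server degrees are unrestricted. ``With high probability'' means with probability at least $1-n^{-\kappa}$ for any desired constant $\kappa$.

An algorithm on $H(x,\theta)$ is run by letting each server simulate its slots. This has no overhead in the \local model. If $\theta\ge1/2$, each edge of $G$ gives rise to at most three edges of $H(x,\theta)$, so the overhead in the \congest model is a constant factor.

\section{Two Matching Lemmas}\label{sec:matching}

By Lemma~\ref{lem:slots}, rounding comes down to finding a client-perfect matching in a graph that has a fractional matching of congestion below one. We solve this problem once for each model. In this section $H=(C\cup U,F)$ is the communication graph, $|C|\le n$, and no slot is isolated.

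\subsection{An auction in the \congest model}

A special case of the problem is hypergraph sinkless orientation, where every client has larger degree than every slot. Maus, Nolin, and Schager~\cite{MNS26} give \congest algorithms for it when the degrees differ by a factor of at least $50$. For ratio $2+\eps$ we must handle congestion arbitrarily close to one.

\begin{lemma}\label{lem:auction}
Let $0<\eps<1$ and let $z$ be a fractional matching of congestion $1-\eps$ in $H$. Suppose that each $z(cu)$ is known to $c$ and $u$ and is a multiple of $1/D$, where $D\ge2$ is a known integer and $D,1/\eps\le\poly(n)$. In the \congest model, a client-perfect matching can be computed
\begin{enumerate}
\item[\textnormal{(a)}] with high probability in $O(\eps^{-2}\log n)$ rounds, and
\item[\textnormal{(b)}] deterministically in $O(\eps^{-2}\log n\log^2D)$ rounds.
\end{enumerate}
\end{lemma}

Put $\delta=\eps/2$. A \emph{price} is a number $(1+\delta/2)^{-i}$ with $i$ a nonnegative integer. The algorithm maintains a matching and a price $q_u$ for each slot. The \emph{rent} $r_c$ of a client is the price of its slot, or $1$ if it is unmatched. For a slot $u$, define
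\[
g_u(q)=\sum_{c\in N(u)}z(cu)\,(r_c-q)^+ .
\]
This is the expected saving when $u$ offers the price $q$ to a neighbor drawn according to $z$. Algorithm~\ref{alg:auction} lowers the price of an empty slot until this saving is about a $\delta$ fraction of the price.

\begin{algorithm}[h]
\caption{Client-perfect matching by a descending auction.}\label{alg:auction}
start with the empty matching and $r_c=1$ for all $c\in C$\;
\For{$\Theta(\eps^{-2}\log n)$ iterations}{
each client sends its rent to its neighbors\;
each empty slot $u$ sets $q_u$ to the smallest price $q$ with $g_u(q)\le\delta q$\nllabel{line:price}\;
each empty slot $u$ independently offers $q_u$ to at most one neighbor, choosing $c$ with probability $z(cu)$\nllabel{line:offer}\;
each client $c$ with an offer below $r_c$ accepts a lowest one, leaves its old slot (if any), and updates $r_c$\;
}
\end{algorithm}

Line~\ref{line:price} is well defined, because $g_u(1)=0$ and the condition fails for all sufficiently small $q$. A slot makes at most one offer, and only when it is empty, so we always have a matching. Rents never increase, and the price of a slot is fixed while it is occupied. We track the potential
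\[
\Phi=\sum_{c\in C}r_c .
\]
Initially $\Phi\le n$. Once $\Phi<1$, every client is matched. The first claim shows that the empty slots can always offer savings proportional to $\Phi$.

\begin{claim}\label{clm:savings}
After Line~\ref{line:price} of any iteration, $\displaystyle\sum_{u\text{ empty}}g_u(q_u)\ge\delta^2\Phi/3$.
\end{claim}

\begin{proof}
At this moment \emph{every} slot satisfies $g_u(q_u)\le\delta q_u$. For an occupied slot this held when its price was last set, and rents have not increased since. Let $Q=\sum_{u\in U}q_u$. Using $r_c\le q_u+(r_c-q_u)^+$, we obtain
\[
\Phi=\sum_{u}\sum_{c\in N(u)}z(cu)\,r_c\le\sum_u\big((1-\eps)q_u+g_u(q_u)\big)\le(1-\delta)Q.
\]
The prices of the occupied slots are the rents of distinct clients, so they sum to at most $\Phi$. Therefore
\begin{equation}\label{eq:empty}
\sum_{u\text{ empty}}q_u\ge Q-\Phi\ge\frac{\Phi}{1-\delta}-\Phi\ge\delta\Phi .
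\end{equation}
Now let $u$ be empty and let $q'=q_u/(1+\delta/2)$ be the next lower price. By minimality, $g_u(q')>\delta q'$. The function $g_u$ is $1$-Lipschitz, so
\[
g_u(q_u)\ge g_u(q')-(q_u-q')>\delta q'/2\ge\delta q_u/3 .
\]
Together with~\eqref{eq:empty} this proves the claim.
\end{proof}

A client can accept only one offer. The second claim shows that this costs only a constant factor.

\begin{claim}\label{clm:drop}
Conditioned on the state after Line~\ref{line:price}, the expected decrease of $\Phi$ in the iteration is at least $\frac12\sum_{u\text{ empty}}g_u(q_u)$.
\end{claim}

\begin{proof}
Fix a client $c$. For $t>0$, let $\pi(t)$ be the sum of $z(cu)$ over the empty slots $u\in N(c)$ with $r_c-q_u>t$. Then $\pi(t)\le1$. The rent of $c$ falls by more than $t$ exactly when one of these slots chooses $c$. The slots choose independently, so this has probability at least $1-e^{-\pi(t)}\ge\pi(t)/2$. The expected decrease of $r_c$ is thus at least
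\[
\frac12\int_0^\infty\pi(t)\,dt=\frac12\sum_{u\in N(c)\text{ empty}}z(cu)(r_c-q_u)^+ .
\]
Summing over $c$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:auction}]
(a) By the two claims, after $T$ iterations $\mathbb{E}[\Phi]\le n(1-\eps^2/24)^T$. For $T=\lceil24(\kappa+1)\eps^{-2}\ln n\rceil$, Markov's inequality gives $\Pr[\Phi\ge1]\le n^{-\kappa}$.

Each iteration takes $O(1)$ rounds, provided that a price fits in a message. We send prices by their exponents. When $q_u$ is set, any neighbor $c$ satisfies $r_c/D\le z(cu)r_c\le q_u+g_u(q_u)\le2q_u$. By induction, all prices in the first $T$ iterations are at least $(2D)^{-T}$. The exponents are therefore $O(\eps^{-1}T\log D)\le\poly(n)$.

(b) Give each edge $cu$ with $u$ empty and $q_u<r_c$ the \emph{gain} $r_c-q_u$. Both endpoints can learn it in one round. We replace Line~\ref{line:offer} by computing a matching on these edges and making the offers along it. Then $\Phi$ falls by exactly the total gain of this matching, and Claim~\ref{clm:savings} is unaffected. The restriction of $z$ lies in the bipartite matching polytope, so some matching has gain at least $\sum_{u\text{ empty}}g_u(q_u)$. Hence a constant-factor approximation to the maximum gain decreases $\Phi$ by $\Omega(\eps^2\Phi)$, and $O(\eps^{-2}\log n)$ iterations again suffice.

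Every edge has $z$-value at least $1/D$, so $H$ has maximum degree at most $D$. In a $2$-colored bipartite graph of maximum degree at most $D$, Fischer's deterministic algorithm finds a constant-factor approximation to the maximum cardinality matching in $O(\log^2D)$ rounds with $O(\log n)$-bit messages~\cite[Lemma~4.2]{Fis17}. We apply the usual reduction from the weighted case. Let class $i$ consist of the edges with gain in $[4^i,4^{i+1})$, and give these edges the value $4^i$. The classes are edge-disjoint, so we can run Fischer's algorithm on all of them in parallel. The union of the resulting matchings has total value $\Gamma$ at least a constant fraction of the maximum gain. Discard each edge of the union that touches an edge of the union from a higher class. An edge of class $i$ touches at most two edges of the union from each lower class, of total value at most $\frac23\cdot4^i$. What remains is therefore a matching of gain at least $\Gamma/3$.
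\end{proof}

\subsection{Hall graphs in the \local model}

Brandt et al.~\cite{BMNSU25} solve hypergraph sinkless orientation deterministically by covering the clients with small subgraphs, called Hall graphs, whose matchings can be combined without conflict; see~\cite{BBN26} for a further use of the method. The method needs only vertex expansion, and we prove it in that form. The growth argument in the proof is the one behind the structural lemma of~\cite{ABL20}.

\begin{lemma}\label{lem:hall}
Let $1<b\le n$ be known, and suppose that $H$ has a fractional matching of congestion $1/b$. Then a client-perfect matching can be computed deterministically in $O(\log n/\log b)$ rounds of the \local model.
\end{lemma}

\begin{proof}
Summing $z$ over the edges at a set $Z\subseteq C$ shows that $|N(Z)|\ge b|Z|$. Here and below, neighborhoods and distances refer to $H$. Let $R=\lceil\log_bn\rceil$.

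For a client $v$, let $C_v$ be the set of clients within distance $2R$ of $v$, and let $U_v$ be the set of slots whose neighbors all lie in $C_v$. The client $v$ learns the subgraph $H_v$ induced by $C_v\cup U_v$ and computes a maximum matching $M_v$ of it. Let $Y_v\subseteq C_v$ consist of the clients reachable in $H_v$ by an $M_v$-alternating path from an unmatched client, including the unmatched clients themselves. Put $X_v=C_v\setminus Y_v$. We prove two properties:
\begin{enumerate}
\item $M_v$ matches every $c\in X_v$ to a slot $u$ with $N(u)\subseteq X_v$; and
\item $v\in X_v$.
\end{enumerate}

For the first, $c$ is matched because $c\notin Y_v$, and its slot $u$ has $N(u)\subseteq C_v$. If $u$ had a neighbor in $Y_v$, an alternating path would reach $u$ and then $c$. This is impossible.

For the second, suppose that $v\in Y_v$. Switching along an alternating path gives a maximum matching $M$ of $H_v$ that misses $v$. Let $Z_i$ be the set of clients reachable from $v$ in $H_v$ by an $M$-alternating path of length at most $2i$. For $i<R$, all slots of $N(Z_i)$ belong to $U_v$. They are all matched, since $M$ has no augmenting path, and their partners lie in $Z_{i+1}\setminus\{v\}$. Hence $|Z_{i+1}|>|N(Z_i)|\ge b|Z_i|$. We get $|Z_R|>b^R\ge n$, a contradiction.

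Each $v$ now sends $X_v$ and $M_v$ to the clients of $C_v$. A client $c$ selects the $v$ of smallest identifier with $c\in X_v$, which exists by the second property, and takes its slot in $M_v$. Suppose that $c$ and $c'$ take the same slot after selecting $v$ and $v'$. By the first property, $c'\in X_v$ and $c\in X_{v'}$. Minimality gives $v=v'$, and then $c=c'$ because $M_v$ is a matching. All communication is over distance $O(R)$.
\end{proof}

\section{Weighted Load Balancing}\label{sec:weighted}

In each model we compute a fractional assignment whose loads are close to the levels, and then round it with the corresponding lemma of Section~\ref{sec:matching}.

\subsection{A $(2+\eps)$-approximation in the \local model}

\begin{theorem}\label{thm:local}
For $1<\beta\le n$ and arbitrary weights, a deterministic \local algorithm computes a $\beta$-good assignment in $O(\log n/\log\beta)$ rounds. In particular, it computes an all-norm $(2+\eps)$-approximation in $O(\eps^{-1}\log n)$ rounds for $0<\eps\le1$, and an all-norm $\alpha$-approximation in $O(\log n/\log\alpha)$ rounds for $3\le\alpha\le n$.
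\end{theorem}

The missing ingredient is the fractional step.

\begin{lemma}\label{lem:average}
For $1<b\le n$, a fractional assignment $x$ with $L_x(s)\le b\,\ell(s)$ for all $s$ can be computed deterministically in $O(\log n/\log b)$ rounds of the \local model.
\end{lemma}

\begin{proof}
Let $R=\lceil\log_bn\rceil$. For a client $v$, let $B(v,j)$ be the set of clients within distance $2j$ of $v$ in $G$. For each $0\le j<R$, the client $v$ computes a balanced fractional assignment $y_{v,j}$ of the clients in $B(v,j)$, using all their edges, and sends it to them. This takes $O(R)$ rounds. Each client $c$ sets
\[
x(cs)=\frac1{Z_c}\sum_{j=0}^{R-1}\ \sum_{v\in B(c,j)}b^{-j}\,y_{v,j}(cs),
\qquad\text{where}\qquad Z_c=\sum_{j=0}^{R-1}b^{-j}|B(c,j)| .
\]
Since $v\in B(c,j)$ if and only if $c\in B(v,j)$, this is a fractional assignment.

Fix a server $s$, and let $c$ be a neighbor of $s$ with the smallest $Z_c$. By Lemma~\ref{lem:levels}(b), each $y_{v,j}$ puts load at most $\ell(s)$ on $s$. It puts no load on $s$ unless $B(v,j)$ contains a neighbor of $s$, and in that case $v\in B(c,j+1)$. Therefore
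\[
L_x(s)\le\frac{\ell(s)}{Z_c}\sum_{j=0}^{R-1}b^{-j}|B(c,j+1)|
=\frac{b\,\ell(s)}{Z_c}\Big(Z_c-1+b^{-R}|B(c,R)|\Big)\le b\,\ell(s),
\]
where we used $|B(c,0)|=1$ and $|B(c,R)|\le n\le b^R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $b=\sqrt\beta$. Compute $x$ by Lemma~\ref{lem:average}, and a client-perfect matching of $H(x,1/b)$ by Lemma~\ref{lem:hall}. The resulting assignment is $b^2$-good by Lemma~\ref{lem:slots}. The two special cases follow from Lemma~\ref{lem:good} with $\beta=1+\eps$ and $\beta=\alpha-1$.
\end{proof}

\subsection{A $(2+\eps)$-approximation in the \congest model}

We begin with the rounding theorem, which applies to any fractional assignment.

\begin{theorem}\label{thm:rounding}
Let $0<\eps\le1$, with the weights and $1/\eps$ at most $\poly(n)$. Let $x$ be a fractional assignment in which each client knows its own values. In the \congest model, an assignment $A$ that uses only edges in the support of $x$ and satisfies
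\[
L_A(s)\le(1+\eps)L_x(s)+\max_{c\in A^{-1}(s)}w(c)\qquad\text{for all }s\in S
\]
can be computed with high probability in $O(\eps^{-2}\log n)$ rounds, and deterministically in $O(\eps^{-2}\log n\log^2(d/\eps))$ rounds.
\end{theorem}

\begin{proof}
Let $k=\lceil3/\eps\rceil$, $\theta=1-1/k\ge2/3$, and $D=kd^2$. Each client rounds its values down to multiples of $1/D$ and adds the lost amount to an edge whose original value was largest. That amount is at most $1/(kd)$ and that value was at least $1/d$. We thus obtain a fractional assignment $x'\le(1+1/k)x$.

The clients send their weights and values to the servers, which build $H(x',\theta)$. As $\theta$ is a multiple of $1/D$, so are all values of $z$. Apply Lemma~\ref{lem:auction} with $1/k$ in place of $\eps$, and then Lemma~\ref{lem:slots}. The coefficient of $L_x(s)$ is at most $(1+1/k)/\theta=1+2/(k-1)\le1+\eps$.
\end{proof}

The rest of this subsection proves the following consequence.

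\begin{theorem}\label{thm:congest}
Let $0<\eps\le1$, with the weights and $1/\eps$ at most $\poly(n)$, and let $d\ge2$ be a known bound on the client degrees. In the \congest model, a $(1+\eps)$-good assignment, and hence an all-norm $(2+\eps)$-approximation, can be computed with high probability in $O(\eps^{-2}\log n\log d)$ rounds, and deterministically in $O(\eps^{-2}\log n\log^2(d/\eps))$ rounds.
\end{theorem}

\subparagraph{Computing a fractional assignment.}
We use proportional allocation~\cite{AZM18,ALPZ21}. Each server keeps an estimate $\lambda_s>0$ of its level. For an exponent $K$, the estimates define the fractional assignment
\begin{equation}\label{eq:prop}
x(cs)=\frac{\lambda_s^{-K}}{\sum_{s'\in N(c)}\lambda_{s'}^{-K}} .
\end{equation}
We say that the estimates have \emph{error} at most $a$ if $|\ln(\lambda_s/\ell(s))|\le a$ for all $s$. Algorithm~\ref{alg:frac} runs in stages, each of which halves the bound on the error. The stages get geometrically longer, so the last one dominates the running time.

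\begin{algorithm}[h]
\caption{Fractional load balancing in the \congest model.}\label{alg:frac}
each server sets $\lambda_s=\max_{c\in N(s)}w(c)$\;
let $J\ge0$ be the least integer with $12\cdot2^J\eps/20\ge\ln n$\;
\For{$j=J,J-1,\dots,0$}{
let $\sigma=2^j\eps/20$, \ $h=\sigma^{-1}\ln(40n^2/\eps)$, and $K=h\cdot\max\{1,\sigma^{-1}\ln d\}$\;
\For{$\lceil19K\rceil$ steps}{
each server $s$ learns a number $\hat L(s)$ within a factor $e^{\sigma}$ of $L_x(s)$, with $x$ as in~\eqref{eq:prop}\nllabel{line:estimate}\;
each server $s$ \emph{raises} $\lambda_s$ by the factor $e^{\sigma/K}$ if $\hat L(s)>\lambda_s$, and otherwise \emph{lowers} it by that factor\;
}
}
output $x$ as in~\eqref{eq:prop}, for the final estimates and the final $K$\;
\end{algorithm}

Every stage has $\eps/20\le\sigma\le\max\{1/20,(\ln n)/6\}\le(\ln n)/2$. Its parameters therefore satisfy
\begin{equation}\label{eq:params}
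1\le h\le K,\qquad d^{h/K}\le e^\sigma,\qquad \sigma e^{\sigma h}\ge2n^2>ne^{2\sigma}.
\end{equation}
In the next two claims we consider a stage that starts with error at most $12\sigma$. In their statements, $\lambda$ and $x$ denote the values at the end of the stage.

\begin{claim}\label{clm:track}
\textnormal{(i)} If $\lambda_s>e^{-7\sigma}\ell(s)$, then $L_x(s)\ge e^{-4\sigma}\lambda_s$. \textnormal{(ii)} If $\lambda_s<e^{7\sigma}\ell(s)$, then $L_x(s)\le e^{4\sigma}\lambda_s$.
\end{claim}

\begin{proof}
We follow $\rho=\ln(L_x(s)/\lambda_s)$ through the stage. In one step, every $\lambda_{s'}^{-K}$ changes by a factor $e^{\pm\sigma}$. If $s$ raises its estimate, each $x(cs)$ is multiplied by a number in $[e^{-2\sigma},1]$, so $\rho$ changes by an amount in $[-3\sigma,0]$. Likewise, if $s$ lowers its estimate, $\rho$ changes by an amount in $[0,3\sigma]$. The server raises only when $\rho\ge-\sigma$ and lowers only when $\rho\le\sigma$.

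Thus $\rho\ge-4\sigma$ from the last raising step onward, and $\rho\le4\sigma$ from the last lowering step onward. It remains to check that these steps exist. A server that never raises ends with $\ln(\lambda_s/\ell(s))\le12\sigma-19\sigma=-7\sigma$, which is excluded in (i). Symmetrically, a server that never lowers is excluded in (ii).
\end{proof}

\begin{claim}\label{clm:halve}
The stage ends with error at most $6\sigma$.
\end{claim}

\begin{proof}
For a client $c$, let $\mu_c=\min_{s\in N(c)}\lambda_s$. By~\eqref{eq:prop}, $\sum_sx(cs)\lambda_s^K\le d\mu_c^K$. Apply Jensen's inequality to the concave function $t^{h/K}$ and to the convex function $t^{-h/K}$. With~\eqref{eq:params} this gives
\begin{equation}\label{eq:jensen}
\sum_{s\in N(c)}x(cs)\lambda_s^{h}\le e^{\sigma}\mu_c^{h},
\qquad
\sum_{s\in N(c)}x(cs)\lambda_s^{-h}\ge e^{-\sigma}\mu_c^{-h}.
\end{equation}
Fix a server $s_0$ and let $\tau=\ell(s_0)$.

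\emph{Upper bound.} Let $P=\{s:\ell(s)\le\tau\}$. The clients of $N(P)$ have level at most $\tau$, so $x^*$ places them entirely on $P$. By~\eqref{eq:jensen} and the definition of $\mu_c$,
\[
\sum_{s\in P}L_x(s)\lambda_s^h\le e^\sigma\sum_{c\in N(P)}w(c)\mu_c^h\le e^\sigma\sum_{s\in P}\ell(s)\lambda_s^h .
\]
Hence $\sum_{s\in P}(L_x(s)-e^\sigma\tau)\lambda_s^h\le0$. Put $\Lambda=e^\sigma\tau(e^{5\sigma}\tau)^h$. Terms with $\lambda_s\ge e^{5\sigma}\tau$ are nonnegative by Claim~\ref{clm:track}(i), and every other term is at least $-\Lambda$. If $\lambda_{s_0}>e^{6\sigma}\tau$, then $L_x(s_0)\ge e^{2\sigma}\tau$, and the term of $s_0$ is at least $(e^\sigma-1)e^{\sigma h}\Lambda>n\Lambda$ by~\eqref{eq:params}. The sum would then be positive, a contradiction.

\emph{Lower bound.} Now let $P=\{s:\ell(s)\ge\tau\}$ and $X=\{c:\ell(c)\ge\tau\}$, so that $N(X)\subseteq P$. Define new weights $w'(c)=w(c)\tau/\ell(c)$ for $c\in X$ and $w'(c)=0$ otherwise. With these weights, $x^*$ puts load exactly $\tau$ on each server of $P$. Let $L'$ be the load vector of $x$ with these weights. Then $L'\le L_x$ and $L'(P)=w'(X)=\tau|P|\le n\tau$. By~\eqref{eq:jensen},
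\[
\sum_{s\in P}L'(s)\lambda_s^{-h}\ge e^{-\sigma}\sum_{c\in X}w'(c)\mu_c^{-h}\ge e^{-\sigma}\tau\sum_{s\in P}\lambda_s^{-h}.
\]
Hence $\sum_{s\in P}(L'(s)-e^{-\sigma}\tau)\lambda_s^{-h}\ge0$. Put $\Lambda'=\tau(e^{-5\sigma}\tau)^{-h}$. Terms with $\lambda_s\le e^{-5\sigma}\tau$ are nonpositive by Claim~\ref{clm:track}(ii). The other terms sum to at most $n\Lambda'$, because $L'(P)\le n\tau$. If $\lambda_{s_0}<e^{-6\sigma}\tau$, then $L'(s_0)\le e^{-2\sigma}\tau$, and the term of $s_0$ is at most $-(e^\sigma-1)e^{-2\sigma}e^{\sigma h}\Lambda'<-n\Lambda'$ by~\eqref{eq:params}. The sum would then be negative, again a contradiction.
\end{proof}

\begin{lemma}\label{lem:frac}
Under the assumptions of Theorem~\ref{thm:congest}, Algorithm~\ref{alg:frac} runs deterministically in $O(\eps^{-2}\log n\log d)$ \congest rounds, and its output satisfies $L_x(s)\le(1+\eps)\ell(s)$ for all $s$.
\end{lemma}

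\begin{proof}
The initial estimates satisfy $\ell(s)\le n\lambda_s$. Also, $x^*$ puts at least a $1/n$ fraction of each client $c$ on one server, so $\ell(s)\ge\ell(c)\ge w(c)/n$ for all $c\in N(s)$. The initial error is therefore at most $\ln n$, which is at most $12\sigma$ for the first stage. By Claim~\ref{clm:halve} and induction, each stage starts with error at most $12\sigma$ and ends with error at most $6\sigma$. In the last stage $\sigma=\eps/20$, and Claim~\ref{clm:track}(ii) gives
\[
L_x(s)\le e^{4\sigma}\lambda_s\le e^{\eps/2}\ell(s)\le(1+\eps)\ell(s).
\]

A stage has $O\big(\log(n/\eps)(\sigma^{-1}+\sigma^{-2}\log d)\big)$ steps. Summing over the stages gives $O(\eps^{-2}\log n\log d)$.

Finally, each step takes $O(1)$ rounds. A server announces its initial estimate and then one bit per step, so its neighbors always know $\lambda_s$. For Line~\ref{line:estimate}, each client $c$ sends the integer $\lfloor\sigma^{-1}\ln(w(c)x(cs))\rfloor$ to $s$. This determines its contribution to $L_x(s)$ within a factor $e^\sigma$. Throughout the algorithm $|\ln\lambda_s|=O(\log n)$ and $K,1/\sigma\le\poly(n)$, so the integer has $O(\log n)$ bits.
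\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:congest}]
Apply Lemma~\ref{lem:frac} and then Theorem~\ref{thm:rounding}, both with accuracy $\eps/3$. Since $(1+\eps/3)^2\le1+\eps$, the assignment is $(1+\eps)$-good. Lemma~\ref{lem:good} gives the approximation ratio.
\end{proof}

\section{Unweighted Load Balancing}\label{sec:unweighted}

With unit weights, the integrality of the loads lets us remove the $\eps$ from the ratio. We show this first, and then prove the lower bounds.

\subparagraph{A $2$-approximation for all norms.}

\begin{theorem}\label{thm:unweighted}
For unweighted instances, an all-norm $2$-approximation can be computed deterministically in $O(\log n)$ rounds of the \local model. In the \congest model, given a bound $d\ge2$ on the client degrees, it can be computed with high probability in $O(\log n\log d)$ rounds, and deterministically in $O(\log n\log^2d)$ rounds.
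\end{theorem}

\begin{proof}
Theorems~\ref{thm:local} and~\ref{thm:congest} give a $\frac43$-good assignment $A$ within these bounds, so $L_A(s)\le\frac43\ell(s)+1$. If $\ell(s)<3/2$, then the integer $L_A(s)$ is less than $3$. If $\ell(s)\ge3/2$, then $L_A(s)\le2\ell(s)$. In both cases
\[
L_A(s)\le2\max\{\ell(s),1\}.
\]
Fix an assignment $B$ and an integer $1\le k\le|S|$. If $B$ uses at most $k$ servers, then $\Top_k(L_B)=|C|\ge\Top_k(L_A)$. Otherwise each of the $k$ largest loads of $B$ is at least $1$. Let $j$ be the minimum of $k$ and the number of servers of level greater than $1$. With $\Top_0=0$, Lemma~\ref{lem:levels}(a) gives
\[
\tfrac12\Top_k(L_A)\le\Top_j(\ell)+(k-j)\le\Top_j(L_B)+(k-j)\le\Top_k(L_B).\qedhere
\]
\end{proof}

\subparagraph{Lower bounds.}
The following arguments on trees and paths are standard; compare~\cite{Lin92}, the lower bound for forest decompositions in~\cite{BE10}, and the discussion of ratios below $2$ in~\cite{BGW26}.

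\begin{theorem}\label{thm:lower}
Let $\alpha\ge1$. Suppose that a randomized $t$-round \local algorithm approximates the maximum load within a factor $\alpha$, with probability greater than $2/3$, on every unweighted $n$-vertex instance with client degrees at most $2$. Then
\begin{enumerate}
\item[\textnormal{(a)}] $t>\log_{\lceil4\alpha\rceil}(n/4)-2$, which is $\Omega(\log n/\log\alpha)$ for $2\le\alpha\le n^{1/3}$; and
\item[\textnormal{(b)}] if $\alpha<2$, then $t=\Omega(n)$.
\end{enumerate}
Part \textnormal{(a)} holds even if the algorithm may output a fractional assignment.
\end{theorem}

\begin{proof}
We pad the instances below with isolated servers to have exactly $n$ vertices. We may assume that each client always outputs a valid choice, since it can replace an invalid one locally.

(a) Let $k=\lceil4\alpha\rceil$, and suppose that $4k^{t+2}\le n$. Take a rooted tree whose internal vertices have degree $k$ and whose leaves all have depth $t+2$. Its vertices are the servers, and we subdivide every edge by a client. This uses fewer than $4k^{t+2}$ vertices. Sending every client away from the root gives maximum load $1$.

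Assign the identifiers uniformly at random. A client adjacent to the root has no leaf within distance $t+1$. Its view is therefore symmetric under exchanging its two sides, and in expectation it puts load $1/2$ on the root. The load of the root thus has mean $k/2$ and is at most $k$. So it exceeds $k/4\ge\alpha$ with probability at least $1/3$. The same is then true for some fixed identifiers, a contradiction. This argument does not use integrality.

(b) Let $k=\lfloor n/2\rfloor-1$, and take the path $s_0,c_1,s_1,\dots,c_k,s_k$. Form two instances by adding one more client, adjacent only to $s_0$ in the first and only to $s_k$ in the second. Each instance has exactly one assignment of maximum load less than $2$. It sends every $c_i$ to $s_i$ in the first instance and to $s_{i-1}$ in the second. If $t<k-2$, the client $c_{\lceil k/2\rceil}$ has the same view in both. The algorithm then fails on one of them with probability at least $1/2$.
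\end{proof}

\clearpage
\appendix

\part*{Appendix}
\section{Load Balancing on Unrelated Machines}\label{app:unrelated}

On \emph{unrelated machines}, each edge $cs$ has a positive size $w(cs)$ known to both endpoints, and placing $c$ on $s$ adds $w(cs)$ to the load of $s$. Here no single assignment need be within a constant factor of optimal for all norms (see~\cite{BGW26}), so we consider only the maximum load. Let $\OPT$ be its minimum over all assignments.

Lemma~\ref{lem:slots} compares weights only within one server. It therefore remains true, with $w(cs)$ in place of $w(c)$, if each server $s$ orders its neighbors by $w(cs)$. The same then holds for Theorem~\ref{thm:rounding}. In the \local model we obtain the following.

\begin{theorem}\label{thm:unrelated}
For $0<\eps\le1$, a deterministic \local algorithm computes an assignment of maximum load at most $(2+\eps)\OPT$ on unrelated machines in $O(\eps^{-1}\log n)$ rounds.
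\end{theorem}

\begin{proof}
Let $b=\sqrt{1+\eps}$. Run the averaging procedure of Lemma~\ref{lem:average}, but let $y_{v,j}$ be an integral assignment of $B(v,j)$ with minimum maximum load. The model permits this, since local computation is unrestricted. All loads of $y_{v,j}$ are at most $\OPT$, because a global optimum can be restricted to $B(v,j)$. In particular, $y_{v,j}$ uses only edges of size at most $\OPT$.

The calculation in Lemma~\ref{lem:average}, with $\OPT$ in place of $\ell(s)$, gives $L_x(s)\le b\cdot\OPT$ for all $s$. Every edge in the support of $x$ has size at most $\OPT$. Lemma~\ref{lem:hall} finds a client-perfect matching of $H(x,1/b)$, and by Lemma~\ref{lem:slots} the resulting loads are at most $b^2\OPT+\OPT=(2+\eps)\OPT$.
\end{proof}

\end{document}
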